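# Identifying discontinuous parameters in elliptic systems from finitely many smooth sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed finite family of smooth interior sources is shown to determine every bounded measurable, symmetric, uniformly elliptic diffusion matrix from the interior solutions, in any dimension and at any contrast. The only requirement is that, at almost every point, the Taylor polynomials of degree $N$ of the sources span all polynomials of that degree, where $N$ depends on the dimension alone. In three dimensions $N=6$, and 84 monomials or Gaussians suffice. The result is local and uses no boundary conditions. In this setting the orders $N=1,4,6$ in dimensions $1,2,3$ cannot be lowered for matrix coefficients. With a larger $N$, uniqueness extends to the symbols of elliptic systems and to anisotropic elasticity tensors. On Lipschitz domains, if the spanning condition holds up to the boundary and the total variation is bounded, the identification is Hölder stable with an explicit small exponent. It follows that the augmented Lagrangian finite element method of Chen and Zou, with such sources and a suitable regularization parameter, recovers every admissible scalar coefficient of bounded variation at an algebraic rate. An Uzawa algorithm with convex steps attains the same error bound.

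**Key words.** parameter identification, discontinuous coefficients, uniqueness, Hölder stability, augmented Lagrangian, finite elements

## 1. Introduction

This paper asks whether a discontinuous coefficient $q$ in

$$-\nabla\cdot(q\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega \tag{1.1}$$

can be identified from finitely many smooth experiments chosen without any knowledge of $q$. Here $\Omega\subset\mathbb R^d$ is a bounded domain. An experiment prescribes a source $f$, such as a distribution of heating or recharge, and observes the temperature or head $u$ inside $\Omega$.

Chen and Zou [9] seek the coefficient in

$$K=\{q\in BV(\Omega);\ \alpha_1\le q\le\alpha_2\ \text{a.e.}\},\qquad 0<\alpha_1<\alpha_2,$$

by minimizing an energy misfit plus a multiple of the total variation. They prove the existence of saddle-points, the convergence of their finite element approximations, and the global convergence of an Uzawa algorithm. These results concern the regularized problem. They do not say whether the computed coefficient is close to the true one, or whether the data determine the true one at all.

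The available answers need more than membership in $K$. For one positive source, Bonito, Cohen, DeVore, Petrova, and Welper [6] prove Hölder stability for scalar coefficients in $H^1$, in $H^s$ with $s>1/2$ under further conditions, and for piecewise constants on a known partition. They list the identification of matrix coefficients from several sources as an open problem. Bachmayr and Nguyen [3] treat sources of either sign and coefficients in $BV\cap C^{0,\alpha}$, and Vainikko and Kunisch [20] treat piecewise smooth data. Error estimates rely on smooth coefficients [11, 16] or on source conditions [14].

With several experiments, sufficiently regular matrices and elasticity tensors can be reconstructed if the derivatives of the solutions satisfy rank conditions [4, 5]; see also [7]. In the plane, suitable boundary data guarantee a Jacobian that is nonzero almost everywhere [2]. In three dimensions, however, any finite family of boundary data produces critical points for some smooth coefficient [1]. Measurements on the boundary alone cannot suffice either, since for $d\ge3$ two conductivities in $W^{1,p}$, $p<2$, may have the same Dirichlet-to-Neumann map [8].

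We place a condition on the sources only. The argument applies to systems

$$-\nabla\cdot(A\nabla u):=-\sum_{i,j=1}^d\partial_i(A^{ij}\partial_ju)=f,\qquad u:\Omega\to\mathbb R^m, \tag{1.2}$$

where each $A^{ij}(x)$ is an $m\times m$ matrix. Let $\mathcal M$ be the set of measurable $A$ with operator norm $|A|\le\alpha_2$ and

$$\int_\Omega A\nabla\phi\cdot\nabla\phi\,dx\ge\alpha_1\int_\Omega|\nabla\phi|^2dx\qquad\forall\phi\in H_0^1(\Omega)^m.$$

Put $(\operatorname{sym}A)^{ij}=(A^{ij}+A^{ji})/2$. Knowing $\operatorname{sym}A$ is the same as knowing the symbol $\sum A^{ij}\xi_i\xi_j$. For a scalar coefficient or a symmetric diffusion matrix, $\operatorname{sym}A=A$.

Uniformly positive, bounded elasticity tensors $A^{ij}_{ab}=C_{aibj}$ belong to such a class by Korn's inequality. Their symmetries give $C_{aibj}=S^{ij}_{ab}+S^{aj}_{ib}-S^{bj}_{ai}$ with $S=\operatorname{sym}A$, so they too are determined by $\operatorname{sym}A$.

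Let $\mathcal P_k$ be the space of $\mathbb R^m$-valued polynomials of degree at most $k$, and let $n_k=\binom{k+d}{d}$. We call sources $f_1,\dots,f_M$ *complete of order $N$ at $x$* if their Taylor polynomials of degree $N$ at $x$ span $\mathcal P_N$. Throughout, $N$ is an integer with

$$(m+1)\,n_N>m\,(n_{N+2}-1). \tag{1.3}$$

This holds for all large $N$, because $n_{N+2}/n_N\to1$. The least values in the cases of main interest are as follows.

| Problem | $N$ | Number of sources $mn_N$ |
|---|---|---|
| diffusion, $d=1$ | 1 | 2 |
| diffusion, $d=2$ | 4 | 15 |
| diffusion, $d=3$ | 6 | 84 |
| elasticity, $m=d=3$ | 18 | 3990 |

The monomials of degree at most $N$ are complete everywhere. For $m=1$ and any $\ell,\sigma>0$, so are the Gaussians

$$\exp(-|x-\ell k|^2/\sigma^2),\qquad k\in\mathbb N_0^d,\quad k_1+\dots+k_d\le N.$$

Indeed, up to constants and a common positive factor they are the monomials in the coordinates $\exp(2\ell x_i/\sigma^2)$.

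Our principal result, Theorem 2.1, says that for complete sources the symbols of two coefficients in $\mathcal M$ agree almost everywhere on the set where the gradients of their solutions agree. Section 3 shows that the order $N$ in this statement is optimal for diffusion matrices when $d\le3$. Section 4 proves Hölder stability under a bound in $BV$ or in any $H^s$, $s>0$. Sections 5 and 6 apply this to the Chen–Zou method with $M$ complete sources and obtain error estimates for every true coefficient in $K$, without a source condition.

The main idea is a dimension count. Completeness gives a space of solutions of dimension $mn_N$ in which no nonzero element can decay at a point faster than a polynomial of degree $N+2$. At a Lebesgue point of the coefficient, this forces the whole space to be close to polynomials of that degree on small balls. If two symbols differed at the point, those polynomials would nearly satisfy a nontrivial equation with constant coefficients. By (1.3) there are too many of them for that.

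Comparison with constant coefficient equations is Campanato's method [12], and Lemma 2.3 is a growth lemma of the kind used by Simon [19]. The count is related to the classical one that produces a common multiple of two differential operators (Ore's condition), and to dimension bounds for solutions of polynomial growth [10]. We know of no earlier use of these ideas to identify measurable coefficients.

The letters $C$ and $c$ denote positive constants that may change from line to line. In Section 2 they depend only on $d,m,N,\alpha_1,\alpha_2$.

## 2. The continuous identification problem

No boundary conditions are imposed in this section.

**Theorem 2.1.** *Let $N$ satisfy (1.3), and let $f_1,\dots,f_M\in C^{N+1}(\Omega)^m$ be complete of order $N$ at almost every point of $\Omega$. Suppose that $A,\tilde A\in\mathcal M$ and $u_j,\tilde u_j\in H^1_{\rm loc}(\Omega)^m$ satisfy*

$$-\nabla\cdot(A\nabla u_j)=f_j=-\nabla\cdot(\tilde A\nabla\tilde u_j)\quad\text{in }\Omega,\qquad j=1,\dots,M. \tag{2.1}$$

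*Then $\operatorname{sym}A=\operatorname{sym}\tilde A$ almost everywhere on*

$$E=\{x\in\Omega;\ \nabla u_j(x)=\nabla\tilde u_j(x)\text{ for all }j\}.$$

*In particular, the same holds on any measurable set on which $u_j=\tilde u_j$ for all $j$.*

We prepare the proof with five lemmas. For a ball $B_r=B_r(x)\subset\Omega$, write

$$[g]_r=\frac1{|B_r|}\int_{B_r}g\,dy,\qquad \|g\|_r=[\,|g|^2\,]_r^{1/2}.$$

The center $x$ is always a Lebesgue point of the coefficients involved. By scaling and equivalence of norms, every polynomial $Q$ of degree at most $k\le N+1$ satisfies

$$\|Q\|_{tr}\ge c\,t^k\|Q\|_r,\qquad 0<t\le1. \tag{2.2}$$

A solution $u\in H^1(B_r)^m$ of (1.2) is called *$\eta$-admissible on $B_r$* if, for some $p\in\mathcal P_N$,

$$\|A-A(x)\|_r\le\eta,\qquad \|f-p\|_r\le\eta\|p\|_r.$$

**Lemma 2.2.** *There are constants $\eta_0,C_0>0$ with the following properties.*

(a) *If $u$ is $\eta_0$-admissible on $B_r$, then $r\|p\|_r\le C\|\nabla u\|_r$.*

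(b) *For each $\theta\in(0,1/4]$ there is $\eta\in(0,\eta_0]$ such that, for every $u$ that is $\eta$-admissible on $B_r$, some $P\in\mathcal P_{N+2}$ satisfies*

$$\|\nabla(u-P)\|_{tr}\le C_0t^{N+2}\|\nabla u\|_r\qquad\text{for }t=\theta,\ \theta^2.$$

*Proof.* By scaling we may take $x=0$ and $r=1$. Testing the equation with $(1-|y|^2)p$ gives

$$(c-\eta_0)\|p\|_1^2\le C\|\nabla u\|_1\|p\|_1.$$

This proves (a) with $\eta_0=c/2$.

For (b), first let $w$ solve a system with a constant coefficient in $\mathcal M$ and a source $p\in\mathcal P_N$, with $\|\nabla w\|_1\le1$. By (a), $p$ and its derivatives are bounded by $C$. Interior estimates for constant coefficient systems [12, Chapter III] give $|D^{N+3}w|\le C$ on $B_{1/2}$. We can therefore fix $C_0$ so that the Taylor polynomial $P\in\mathcal P_{N+2}$ of every such $w$ satisfies

$$\|\nabla(w-P)\|_t\le\tfrac12C_0t^{N+2},\qquad t\le1/2. \tag{2.3}$$

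Suppose (b) fails for some $\theta$. Then there are counterexamples $(u_n,A_n,f_n,p_n)$ with $\eta_n\to0$, $\|\nabla u_n\|_1=1$, and $[u_n]_1=0$. By (a) the $p_n$ are bounded. Along a subsequence,

- $u_n\to w$ weakly in $H^1(B_1)$ and strongly in $L^2(B_1)$;
- $f_n\to p\in\mathcal P_N$ in $L^2(B_1)$;
- $A_n$ tends in $L^2(B_1)$ to a constant $A_0$.

The limit $A_0$ inherits both bounds defining $\mathcal M$, and $-\nabla\cdot(A_0\nabla w)=p$.

Put $w_n=u_n-w$, and let $\zeta\in C_0^\infty(B_1)$ equal one on $B_{1/2}$. Since $w_n\to0$ in $L^2$,

$$\begin{aligned}\alpha_1\int|\nabla(\zeta w_n)|^2&\le\int A_n\nabla w_n\cdot\nabla(\zeta^2w_n)+o(1)\\&=\int f_n\cdot\zeta^2w_n-\int A_n\nabla w\cdot\nabla(\zeta^2w_n)+o(1).\end{aligned}$$

The right side tends to zero, because $A_n\nabla w$ converges strongly in $L^2$ and $\nabla(\zeta^2w_n)$ tends weakly to zero. Hence $\nabla u_n\to\nabla w$ in $L^2(B_{1/2})$. By (2.3), $u_n$ satisfies (b) for large $n$, a contradiction. ∎

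We now fix

$$\mu=N+2-\frac1{2N+4}\in(N+1,N+2).$$

The next lemma says that decay no faster than $r^\mu$ persists once it occurs.

**Lemma 2.3.** *For every $\tau\in(0,1/2]$ there are $\theta\in(0,1/4]$ and $\eta\in(0,\eta_0]$ such that the following holds. If $u$ is $\eta$-admissible on $B_r$ and $\|\nabla u\|_{\theta r}\ge\theta^\mu\|\nabla u\|_r$, then*

$$\|\nabla u\|_{\theta^2r}\ge\theta^\mu\|\nabla u\|_{\theta r},\qquad \min_{P\in\mathcal P_{N+2}}\|\nabla(u-P)\|_{\theta r}\le\tau\|\nabla u\|_{\theta r}.$$

*Proof.* Let $C_0\theta^{N+2-\mu}\le\tau$, and take $\eta$ and $P$ from Lemma 2.2(b). With $e=\|\nabla u\|_{\theta r}$ we have

$$\|\nabla(u-P)\|_{\theta r}\le\tau e,\qquad \|\nabla(u-P)\|_{\theta^2r}\le\theta^{N+2}e.$$

The first inequality is one of the assertions, and it implies $\|\nabla P\|_{\theta r}\ge e/2$. By (2.2) and the second inequality,

$$\|\nabla u\|_{\theta^2r}\ge(\tfrac c2\theta^{N+1}-\theta^{N+2})e.$$

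Since $\mu>N+1$, this is at least $\theta^\mu e$ if $\theta$ was chosen small enough. ∎

Suppose the sources are complete at $x$. Write $p\in\mathcal P_N$ in powers of $y-x$, and let $|p|$ be the Euclidean norm of its coefficients. Choose a linear map $p\mapsto a(p)\in\mathbb R^M$ such that $f[p]=\sum a_j(p)f_j$ has Taylor polynomial $p$ at $x$. For some $\Lambda\ge1$ and all $y$ in a ball about $x$,

$$|a(p)|\le\Lambda|p|,\qquad |f[p](y)-p(y)|\le\Lambda|p|\,|y-x|^{N+1}. \tag{2.4}$$

Set $u[p]=\sum a_j(p)u_j$ and $\tilde u[p]=\sum a_j(p)\tilde u_j$. By (2.2), within that ball and for $r\le1$,

$$\|p\|_r\ge cr^N|p|,\qquad \|f[p]-p\|_r\le C_1\Lambda r\|p\|_r. \tag{2.5}$$

**Lemma 2.4.** *Let $\tau,\theta,\eta$ be as in Lemma 2.3. Let (2.4) hold on $B_{r_0}$, where $r_0\le1$ and $C_1\Lambda r_0\le\eta$, and put $r_k=\theta^kr_0$. Assume that*

$$\|A-A(x)\|_{r_k}\le\eta\quad\forall k\ge0,\qquad \|\nabla u[p]\|_{r_0}\le S|p|\quad\forall p\in\mathcal P_N.$$

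*Then, with a constant $c_1>0$,*

$$\|\nabla u[p]\|_{r_k}\ge c_1r_k^{N+1}|p|\qquad\forall k\ge0,\ p\in\mathcal P_N. \tag{2.6}$$

*If moreover $k\ge1$ and*

$$r_k^{\mu-N-1}\le c_1r_0^\mu/S, \tag{2.7}$$

*then*

$$\min_{P\in\mathcal P_{N+2}}\|\nabla(u[p]-P)\|_{r_k}\le\tau\|\nabla u[p]\|_{r_k}\qquad\forall p\in\mathcal P_N. \tag{2.8}$$

*Proof.* By (2.5), $u[p]$ is $\eta$-admissible on every $B_{r_k}$. Lemma 2.2(a) gives (2.6).

Let $p\ne0$ and $e_l=\|\nabla u[p]\|_{r_l}$. If $e_k<\theta^\mu e_{k-1}$, then Lemma 2.3 forces $e_l<\theta^\mu e_{l-1}$ for all $1\le l\le k$. In that case

$$c_1r_k^{N+1}|p|\le e_k<(r_k/r_0)^\mu S|p|,$$

contrary to (2.7). Hence $e_k\ge\theta^\mu e_{k-1}$, and Lemma 2.3 on $B_{r_{k-1}}$ yields (2.8). ∎

The next lemma is the only place where (1.3) is used.

**Lemma 2.5.** *There is $c_0\in(0,1]$ with the following property. Let $R_0=\operatorname{sym}R_0$ be a constant coefficient, and let $W\subset\nabla\mathcal P_{N+2}$ be a subspace of dimension $mn_N$. For every ball $B_r$ there are $0\ne\nabla P\in W$ and $\phi\in C_0^\infty(B_{r/2})^m$ such that*

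$$|\nabla\phi|\le1,\qquad |D^2\phi|\le1/r,\qquad [R_0\nabla P\cdot\nabla\phi]_r\ge c_0|R_0|\,\|\nabla P\|_r.$$

*Proof.* We may take the unit ball and $|R_0|=1$. Consider

$$T:\nabla\mathcal P_{N+2}\to\mathcal P_N,\qquad T(\nabla P)=\nabla\cdot(R_0\nabla P).$$

Some entry of the symbol of $R_0$ is a nonzero quadratic form $g$. The operator $g(\partial)$ maps the scalar polynomials of degree at most $N+2$ onto those of degree at most $N$. Indeed, its transpose under the pairing $(Q,P)\mapsto Q(\partial)P(0)$ is multiplication by $g$, which is injective. Thus $\operatorname{rank}T\ge n_N$.

The $n_N$th largest singular value of $T$ is therefore a positive continuous function on the compact set $\{R_0=\operatorname{sym}R_0,\ |R_0|=1\}$. Consequently $\|T(\nabla P)\|_1\ge c\|\nabla P\|_1$ on some subspace $Y$ of dimension $n_N$, with $c$ independent of $R_0$.

Since $\dim\nabla\mathcal P_{N+2}=m(n_{N+2}-1)$, condition (1.3) gives a nonzero $\nabla P\in W\cap Y$. Let $Q=T(\nabla P)$, and fix a nonzero, nonnegative $\zeta\in C_0^\infty(B_{1/2})$. For a small constant $c'$, the function $\phi=-c'\zeta Q/\|Q\|_1$ satisfies the derivative bounds, and

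$$[R_0\nabla P\cdot\nabla\phi]_1=c'[\zeta|Q|^2]_1/\|Q\|_1\ge c\|Q\|_1\ge c_0\|\nabla P\|_1.\qquad∎$$

**Lemma 2.6.** *Assume (2.1) and the hypotheses of Lemma 2.4 with $\tau\le c_0/4$. Let $r=r_k$, $k\ge1$, satisfy (2.7), and put $R=A-\tilde A$. There are $p\ne0$ and $\phi$ with the support and derivative bounds of Lemma 2.5 such that*

$$\frac{c_0}4|\operatorname{sym}R(x)|\le\|R-R(x)\|_r+\frac{\big|[\tilde A\nabla(u[p]-\tilde u[p])\cdot\nabla\phi]_r\big|}{\|\nabla u[p]\|_r}. \tag{2.9}$$

*Proof.* Let $\Pi$ be the orthogonal projection of $L^2(B_r)^{m\times d}$ onto $\nabla\mathcal P_{N+2}$. By (2.6) and (2.8),

$$\|\Pi\nabla u[p]\|_r\ge\tfrac12\|\nabla u[p]\|_r>0\qquad\text{for }p\ne0.$$

Hence $W=\{\Pi\nabla u[p];\ p\in\mathcal P_N\}$ has dimension $mn_N$. Apply Lemma 2.5 with $R_0=\operatorname{sym}R(x)$, and use (2.8) again. This gives $p\ne0$ and $\phi$ with

$$[R_0\nabla u[p]\cdot\nabla\phi]_r\ge(c_0/2-\tau)|R_0|\,\|\nabla u[p]\|_r.$$

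On the left we may replace $R_0$ by $R(x)$, by an integration by parts and the symmetry of $D^2\phi$. Finally, (2.1) implies

$$[R\nabla u[p]\cdot\nabla\phi]_r=[\tilde A\nabla(\tilde u[p]-u[p])\cdot\nabla\phi]_r.$$

Writing $R(x)=R+(R(x)-R)$ and using the Cauchy–Schwarz inequality proves (2.9). ∎

*Proof of Theorem 2.1.* Almost every $x\in E$ is a density point of $E$, a Lebesgue point of both coefficients, and a point of completeness. Fix such an $x$, and let $0<\tau\le c_0/4$. For small $r_0$ and some finite $S$, Lemma 2.4 applies to both $(A,u)$ and $(\tilde A,\tilde u)$. Condition (2.7) then holds for all large $k$.

For such $k$, let $r=r_k$, take $p$ from Lemma 2.6, and put $w=u[p]-\tilde u[p]$. Applying (2.8) to both solutions gives

$$\|\nabla w-\Pi\nabla w\|_r\le\tau(2\|\nabla u[p]\|_r+\|\nabla w\|_r).$$

We have $\nabla w=0$ on $E$ and $\sup_{B_r}|\Pi\nabla w|\le C\|\nabla w\|_r$. Therefore

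$$\|\nabla w\|_r\le\|\nabla w-\Pi\nabla w\|_r+C\Big(\frac{|B_r\setminus E|}{|B_r|}\Big)^{1/2}\|\nabla w\|_r.$$

For large $k$ the last term is at most $\|\nabla w\|_r/4$. Since $\tau\le1/4$, it follows that $\|\nabla w\|_r\le4\tau\|\nabla u[p]\|_r$. Insert this in (2.9) and let $k\to\infty$ to get

$$c_0|\operatorname{sym}R(x)|\le16\alpha_2\tau.$$

As $\tau$ is arbitrary, $\operatorname{sym}R(x)=0$.

The last assertion of the theorem holds because the gradient of a Sobolev function vanishes almost everywhere on its zero set. ∎

## 3. Optimality of the order

For diffusion matrices in dimensions one to three, condition (1.3) gives the exact order needed in Theorem 2.1. One order less is insufficient even for polynomial coefficients.

**Theorem 3.1.** *Let $m=1$, and let $(d,n)$ be $(1,0)$, $(2,3)$, or $(3,5)$. For every bounded domain $\Omega$ there are symmetric polynomial matrix fields $A,\tilde A$, positive definite on $\overline\Omega$, and polynomials $u_1,\dots,u_M$ such that $A-\tilde A=I$,*

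$$-\nabla\cdot(A\nabla u_j)=-\nabla\cdot(\tilde A\nabla u_j)=:f_j,$$

*and the $f_j$ are complete of order $n$ at every point of $\overline\Omega$.*

Two algebraic lemmas are needed.

**Lemma 3.2.** *Let $T,T':X\to Y$ be linear maps between finite-dimensional spaces. If $T'$ induces a surjection $\ker T\to Y/\operatorname{ran}T$, then $T+tT'$ is surjective for small $t\ne0$.*

*Proof.* The map $(x,x_0)\mapsto(T+tT')x+T'x_0$ on $X\times\ker T$ is surjective for $t=0$, hence for small $t$. For $t\ne0$ its value is $(T+tT')(x+x_0/t)$. ∎

**Lemma 3.3.** *Given polynomials $g_i$ and $g_{ij}$, $i<j$, there is a symmetric polynomial matrix field $G$ with*

$$\nabla\cdot(G\nabla x_i)=g_i,\qquad \nabla\cdot(G\nabla(x_ix_j))=g_{ij}.$$

*Proof.* For $i<j$ set $G_{ij}=G_{ji}=(g_{ij}-x_jg_i-x_ig_j)/2$. Obtain $G_{ii}$ by integrating $\partial_iG_{ii}=g_i-\sum_{k\ne i}\partial_kG_{ki}$. The first identities then hold, and the product rule gives the second. ∎

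*Proof of Theorem 3.1.* Let $\mathcal H$ be the space of harmonic polynomials of degree at most $n+2$. For a symmetric polynomial matrix field $G$, let $T_G:\mathcal H\to\mathcal P_n$ send $u$ to the Taylor polynomial of degree $n$ of $\nabla\cdot(G\nabla u)$ at the origin.

It suffices to find $G$ with $T_G$ surjective. For a basis $u_j$ of $\mathcal H$, the functions $\nabla\cdot(G\nabla u_j)$ are then complete of order $n$ near the origin. Replacing $x$ by $\varepsilon x$ in $G$ and the $u_j$ makes them complete on $\overline\Omega$. We then take $\tilde A=G+tI$ and $A=G+(t+1)I$ with $t$ large.

The family $T_G$ is linear in $G$. To *reduce* such a family by one of its members, we restrict all members to a subspace of that member's kernel and divide the target by its range. The reduced family is again linear in $G$. By Lemma 3.2, if it has a surjective member, so does the original family.

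Let $\mathcal H_0$ be the span of the $x_i$ and the $x_ix_j$, $i<j$. By Lemma 3.3, the restriction of $T_G$ to $\mathcal H_0$ can be prescribed freely. It is therefore enough to reduce the target to dimension at most $d(d+1)/2$ while keeping $\mathcal H_0$ in the domain. For $d=1$ no reduction is needed.

Let $b(\xi)=\xi_{d-1}^2-\xi_d^2$. For $d=2$, the forms $|\xi|^2,b$ have no common complex zero except the origin. For $d=3$, the same is true of $|\xi|^2,b,\xi_1\xi_2\xi_3$. Each list is thus a regular sequence: multiplication by any member is injective modulo the ideal generated by its predecessors. Transposing as in Lemma 2.5, we find that each of the corresponding operators maps the polynomials annihilated by its predecessors onto themselves, with the appropriate shift in degree.

*First reduction.* Take the constant $G$ for which $\nabla\cdot(G\nabla u)=b(\partial)u$. Its range consists of the harmonic polynomials in $\mathcal P_n$, and $\Delta$ identifies the quotient with $\mathcal P_{n-2}$. The new domain is

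$$X_1=\{u\in\mathcal H;\ b(\partial)u=0\}\supset\mathcal H_0.$$

For $d=2$ the new target $\mathcal P_1$ has dimension three, which finishes that case.

*Second reduction* ($d=3$). Take $G_{12}=G_{21}=x_3$ and all other entries zero. On $X_1$,

$$\Delta\nabla\cdot(G\nabla u)=4\partial_1\partial_2\partial_3u.$$

The range in $\mathcal P_3$ is therefore $\{g;\ \Delta g=b(\partial)g=0\}$. The map $g\mapsto(\Delta g,b(\partial)g)$ identifies the quotient with $\mathcal P_1\times\mathcal P_1$, of dimension eight. As the new domain take

$$X_2=\{u\in X_1;\ \partial_1\partial_2\partial_3u=0\}\supset\mathcal H_0.$$

*Third reduction.* Take $G=\operatorname{diag}(x_2^3,x_1^3,0)$. The operator $\nabla\cdot(G\nabla u)=x_2^3\partial_1^2u+x_1^3\partial_2^2u$ annihilates $\mathcal H_0$. The polynomials

$$x_1(3x_2^2+3x_3^2-2x_1^2),\qquad x_2(x_2^2+3x_3^2-6x_1^2)$$

belong to $X_2$, and the operator sends them to $6x_1^4-12x_1x_2^3$ and $6x_1^3x_2-12x_2^4$. Applying $(\Delta^2,b(\partial)\Delta)$ gives $(144,0)$ and $(-288,-288)$. These are linearly independent, so the target is reduced to dimension at most six. ∎

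*Remark.* Theorem 3.1 concerns the order of completeness, for matrix coefficients and without homogeneous boundary conditions. It does not show that the number of sources is minimal, and a lower order may suffice for scalar coefficients.

## 4. A stability estimate

Homogenization rules out a uniform estimate of the coefficient in $L^1$ by the solutions in $L^2$ on all of $\mathcal M$. We therefore assume, for some $0<s\le1$, that

$$\int_{\Omega\cap(\Omega-y)}|A(x+y)-A(x)|\,dx\le L|y|^s\qquad\forall y\in\mathbb R^d. \tag{4.1}$$

On a Lipschitz domain, a bound in $BV$ implies (4.1) with $s=1$, and a bound in $H^s$ implies it with the same $s$. From now on we write $u=(u_1,\dots,u_M)$ and $f=(f_1,\dots,f_M)$.

**Theorem 4.1.** *Let $\Omega$ be a bounded Lipschitz domain, let $N$ satisfy (1.3), and let $f_j\in C^{N+1}(\overline\Omega)^m$ be complete of order $N$ at every point of $\overline\Omega$. Let $A,\tilde A\in\mathcal M$ satisfy (4.1). If $u_j,\tilde u_j\in H^1(\Omega)^m$ satisfy (2.1) and $\|\nabla u\|_{L^2(\Omega)}\le L$, then*

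$$\|\operatorname{sym}(A-\tilde A)\|_{L^1(\Omega)}\le C\|u-\tilde u\|_{L^2(\Omega)}^{\gamma},\qquad \gamma=\frac{s}{s+(N+2)(N+3)}.$$

*The constant depends only on $\Omega,m,N,f,\alpha_1,\alpha_2,s,L$.*

*Proof.* Fix $\tau=c_0/4$ and the corresponding $\theta,\eta$. By compactness of $\overline\Omega$, (2.4) holds with a single $\Lambda$ on all balls contained in $\Omega$. Put $\Omega_r=\{x\in\Omega;\ \operatorname{dist}(x,\partial\Omega)>r\}$. By Fubini's theorem and (4.1),

$$\int_{\Omega_r}\|A-A(x)\|_r^2\,dx\le Cr^s,\qquad \int_{\Omega_r}\|g\|_r^2\,dx\le\|g\|^2_{L^2(\Omega)}, \tag{4.2}$$

where the balls are centered at $x$. The first bound also holds for $\tilde A$.

Let $t>0$ be small. Let $\Omega'$ be the set of common Lebesgue points $x\in\Omega_t$ of $A$ and $\tilde A$ at which

$$\|A-A(x)\|_{\theta^kt}\le\eta\quad\forall k\ge0,\qquad \|\nabla u\|_t\le t^{-1/2}.$$

Chebyshev's inequality and (4.2) give

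$$|\Omega\setminus\Omega'|\le Ct+C\sum_{k\ge0}(\theta^kt)^s\le Ct^s. \tag{4.3}$$

At each $x\in\Omega'$, Lemma 2.4 applies with $r_0=t$ and $S=\Lambda t^{-1/2}$. Our choice of $\mu$ satisfies $\mu+\frac12=(N+3)(\mu-N-1)$, so (2.7) reads $r_k\le ct^{N+3}$. Let $r$ be the first $r_k$ with this property. It is independent of $x$ and comparable to $t^{N+3}$.

Take $p$ and $\phi$ from Lemma 2.6, and put $w=u[p]-\tilde u[p]$. Since $-\nabla\cdot(\tilde A\nabla w)=\nabla\cdot(R\nabla u[p])$, Caccioppoli's inequality gives

$$\|\nabla w\|_{r/2}\le C\|\nabla u[p]\|_r+Cr^{-1}\|w\|_r.$$

Split $\tilde A$ into $\tilde A-\tilde A(x)$ and $\tilde A(x)$, and integrate by parts in the constant term. Since $\phi$ is supported in $B_{r/2}$, we obtain

$$|[\tilde A\nabla w\cdot\nabla\phi]_r|\le C\|\tilde A-\tilde A(x)\|_r\|\nabla u[p]\|_r+Cr^{-1}\|w\|_r.$$

Also $\|w\|_r\le\Lambda|p|\,\|u-\tilde u\|_r$. Hence (2.6) and (2.9) imply, for $x\in\Omega'$,

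$$|\operatorname{sym}R(x)|\le C\big(\|A-A(x)\|_r+\|\tilde A-\tilde A(x)\|_r+r^{-N-2}\|u-\tilde u\|_r\big).$$

Integrate over $\Omega'$ using (4.2), and use (4.3) on the complement. With $\delta=\|u-\tilde u\|_{L^2(\Omega)}$, this yields

$$\|\operatorname{sym}R\|_{L^1(\Omega)}\le C(t^s+r^{s/2}+r^{-N-2}\delta)\le C\big(t^s+t^{-(N+2)(N+3)}\delta\big).$$

For small $\delta>0$ choose $t=\delta^{\gamma/s}$. For $\delta=0$ let $t\to0$. For the remaining $\delta$ the estimate follows from $|R|\le2\alpha_2$. ∎

For $BV$ diffusion coefficients the exponent is $1/13$, $1/43$, and $1/73$ in dimensions $1$, $2$, and $3$. It is independent of the contrast $\alpha_2/\alpha_1$. We do not claim that it is optimal.

## 5. The discrete saddle-point problem

We return to (1.1) and to the method of [9], now with $M$ sources. Let $\Omega$ be a polyhedral Lipschitz domain with $d\le3$, and let the sources be as in Theorem 4.1 with $m=1$. Write $u(q)\in H_0^1(\Omega)^M$ for the vector of solutions.

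Let $V_h$ be the continuous piecewise linear functions on a shape-regular triangulation of mesh size $h\le1$, and put

$$K_h=K\cap V_h,\qquad X_h=(V_h\cap H_0^1(\Omega))^M.$$

On $H^1_0(\Omega)^M$ we use the inner product $\langle v,\phi\rangle=(\nabla v,\nabla\phi)$ and its norm $\|\cdot\|$. Define $e_h(q,v)\in X_h$ by

$$\langle e_h(q,v),\phi\rangle=(q\nabla v,\nabla\phi)-(f,\phi)\qquad\forall\phi\in X_h.$$

The Galerkin solution $u_h(q)\in X_h$ is characterized by $e_h(q,u_h(q))=0$.

The true coefficient is $q^\dagger\in K$, and the observation $z\in H_0^1(\Omega)^M$ satisfies $\|z-u(q^\dagger)\|\le\delta$. For $\beta>0$ and a smoothing parameter $\varepsilon\in[0,1]$, set

$$\Psi(q)=\int_\Omega\sqrt{|\nabla q|^2+\varepsilon}\,dx,\qquad J_h(q,v)=\frac12\int_\Omega q|\nabla(v-z)|^2dx+\beta\Psi(q),$$

$$L_r(q,v;\lambda)=J_h(q,v)+\langle\lambda,e_h(q,v)\rangle+\frac r2\|e_h(q,v)\|^2.$$

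Here and below $r\ge0$ is the penalty parameter.

By compactness of $K_h$, the functional $J_h$ has a minimizer on $K_h\times X_h$ subject to $e_h=0$. The first two components of any saddle-point of $L_r$ form such a minimizer.

**Theorem 5.1.** *Under these assumptions there is $\kappa>0$, depending only on $\Omega,\alpha_1,\alpha_2$, with the following property. If $(\delta+h^\kappa)^2\le\beta\le1$, then every constrained minimizer $(q^*,v^*)$ satisfies*

$$\|q^*-q^\dagger\|_{L^1(\Omega)}\le C\beta^{\gamma/2},\qquad \gamma=\frac1{1+(N+2)(N+3)}.$$

*In particular, $\beta=(\delta+h^\kappa)^2$ gives the error bound $C(\delta+h^\kappa)^\gamma$. The constant is independent of $h,\delta,\beta,\varepsilon$, and depends on $q^\dagger$ only through a bound on its total variation.*

The proof uses an approximation property of $BV$ coefficients.

**Lemma 5.2.** *There is $\kappa=\kappa(\Omega,\alpha_1,\alpha_2)>0$ such that the following hold for $q\in K$ with $\int_\Omega|Dq|\le L$, with $C$ depending on $L$.*

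(a) *$\|u(q)-u_h(q)\|\le Ch^\kappa$.*

(b) *Some $\hat q\in K_h$ satisfies $\Psi(\hat q)\le C$ and $\|u(q)-u_h(\hat q)\|\le Ch^\kappa$.*

*Proof.* By Meyers' estimate on Lipschitz domains [13], there is $p>2$, depending only on $\Omega,\alpha_1,\alpha_2$, such that $\|\nabla u(q)\|_{L^p(\Omega)}\le C$ for all $q\in K$. The energy estimate and Hölder's inequality give

$$\|u(q)-u(q')\|\le C\|q-q'\|_{L^1(\Omega)}^\vartheta,\qquad \vartheta=\tfrac12-\tfrac1p,\quad q,q'\in K. \tag{5.1}$$

Extend $q$ to $\mathbb R^d$ with values in $[\alpha_1,\alpha_2]$ and total variation at most $C$. Its mollification $q^t$ at scale $t\le1$ satisfies $\|q-q^t\|_{L^1(\Omega)}\le Ct$ and $|\nabla q^t|\le C/t$. The equation then gives $\|\Delta u(q^t)\|_{L^2(\Omega)}\le C/t$.

On a Lipschitz domain, $\|w\|_{H^{3/2}}\le C\|\Delta w\|_{L^2}$ for $w\in H_0^1$ [15]. By Scott–Zhang interpolation [18], $u(q^t)$ is within $Ch^{1/2}/t$ of $X_h$. Céa's lemma and (5.1) yield

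$$\|u(q)-u_h(q)\|\le C(t^\vartheta+h^{1/2}/t).$$

Taking $t=h^{1/4}$ proves (a) with $\kappa=\vartheta/4$.

For (b), take $t=h$ and let $\hat q\in K_h$ be the nodal interpolant of $q^t$. For $x$ in an element $T$,

$$|\nabla\hat q(x)|+h^{-1}|\hat q(x)-q^t(x)|\le C\sup_T|\nabla q^t|\le Ch^{-d}|Dq|(B_{2h}(x)).$$

Integration gives $\Psi(\hat q)\le C$ and $\|\hat q-q\|_{L^1(\Omega)}\le Ch$. Now use (5.1), and apply (a) to $\hat q$. ∎

*Proof of Theorem 5.1.* Take $\hat q$ from Lemma 5.2(b) for $q=q^\dagger$. By minimality,

$$J_h(q^*,v^*)\le J_h(\hat q,u_h(\hat q))\le C(\delta+h^\kappa)^2+C\beta\le C\beta.$$

Thus $q=q^*$ satisfies

$$\Psi(q)\le C,\qquad \|u_h(q)-z\|\le C\sqrt\beta. \tag{5.2}$$

For any $q\in K_h$ satisfying (5.2), Lemma 5.2(a) gives

$$\|u(q)-u(q^\dagger)\|\le Ch^\kappa+C\sqrt\beta+\delta\le C\sqrt\beta.$$

Both $q$ and $q^\dagger$ are bounded in $BV(\Omega)$. Poincaré's inequality and Theorem 4.1 with $s=1$ therefore give $\|q-q^\dagger\|_{L^1(\Omega)}\le C\beta^{\gamma/2}$. ∎

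## 6. An Uzawa algorithm

The convergence theorem in [9] requires a joint minimization of $L_r$ in $(q,v)$ at each iteration. We finish with a variant that needs only one convex minimization in $q$.

Assume $z\in X_h$. This can be arranged by orthogonal projection, which replaces $\delta$ by $\delta+Ch^\kappa$. For every $q$, the minimizer of $L_0(q,\cdot\,;\lambda)$ is then $z-\lambda$.

**Uzawa Algorithm.** Choose $r>0$, $\rho>0$, and $\lambda^0\in X_h$. For $n\ge0$, set $v^n=z-\lambda^n$ and compute

$$q^n\in\operatorname*{argmin}_{q\in K_h}L_r(q,v^n;\lambda^n),\qquad \lambda^{n+1}=\lambda^n+\rho\,e_h(q^n,v^n).$$

For $\rho=r\le1/\alpha_2$ this is Nesterov's gradient method for minimax problems [17, Section 2.3], applied to the dual problem. The direct proof below allows any $r>0$.

**Theorem 6.1.** *Let $z\in X_h$ and $0<\rho\le2r/(1+r\alpha_2)$. Let $(q^*,v^*)$ be a constrained minimizer, and put $\lambda^*=z-v^*$. Then $(q^*,v^*;\lambda^*)$ is a saddle-point of $L_r$, and*

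$$\|\lambda^n-\lambda^*\|\le\sqrt{\frac{\alpha_2}{\alpha_1}}\;\omega^n\|\lambda^0-\lambda^*\|,\qquad \omega=\Big(1-\frac{2\rho\alpha_1}{1+r\alpha_2}\Big)^{1/2}. \tag{6.1}$$

*Under the assumptions of Theorem 5.1, and with $C$ also depending on $r$,*

$$\|q^n-q^\dagger\|_{L^1(\Omega)}\le C\beta^{\gamma/2}$$

*as soon as $\omega^n\|\lambda^0-\lambda^*\|\le\sqrt\beta$. If $\lambda^0=0$, this bound holds for every $n$.*

*Proof.* Write $e_h(q,v)=A_qv-g$. The operator $A_q$ is self-adjoint on $X_h$, linear in $q$, and satisfies $\alpha_1\le A_q\le\alpha_2$. For $\lambda=z-v$,

$$L_0(q,v;\lambda)=\beta\Psi(q)+\tfrac12\langle A_qz,z\rangle-\tfrac12\langle A_qv,v\rangle-\langle g,\lambda\rangle. \tag{6.2}$$

The coefficient $q^*$ minimizes

$$J_h(q,u_h(q))=\beta\Psi(q)+\tfrac12\langle A_qz,z\rangle+\tfrac12\langle A_q^{-1}g,g\rangle-\langle g,z\rangle.$$

Put $A_*=A_{q^*}$. Since $\Psi$ is convex, the first-order condition gives, for all $q\in K_h$,

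$$\beta\Psi(q)-\beta\Psi(q^*)+\tfrac12\langle(A_q-A_*)z,z\rangle-\tfrac12\langle(A_q-A_*)v^*,v^*\rangle\ge0. \tag{6.3}$$

By (6.2) and (6.3),

$$L_r(q,v;\lambda^*)\ge L_0(q,v^*;\lambda^*)\ge L_0(q^*,v^*;\lambda^*).$$

Together with $e_h(q^*,v^*)=0$, this is the saddle-point property.

Now put $v=v^n$, $w=v-v^*=\lambda^*-\lambda^n$, $e=e_h(q^n,v)$, and $D=A_{q^n}-A_*$. The first-order condition for $q^n$, tested with $q^*$, is

$$\beta\Psi(q^*)-\beta\Psi(q^n)-\tfrac12\langle Dz,z\rangle+\tfrac12\langle Dv,v\rangle-r\langle e,Dv\rangle\ge0.$$

Adding (6.3) with $q=q^n$ yields $\langle Dv,w-re\rangle\ge\frac12\langle Dw,w\rangle$. Since $Dv=e-A_*w$, this becomes

$$\langle e,(I+rA_*)w\rangle\ge r\|e\|^2+\tfrac12\langle(A_{q^n}+A_*)w,w\rangle\ge r\|e\|^2+\alpha_1\|w\|^2.$$

The next iteration replaces $w$ by $w-\rho e$. In the norm $|w|_*^2=\langle(I+rA_*)w,w\rangle$ we obtain

$$|w-\rho e|_*^2\le|w|_*^2-2\rho\alpha_1\|w\|^2-\rho\big(2r-\rho(1+r\alpha_2)\big)\|e\|^2\le\omega^2|w|_*^2.$$

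This proves (6.1), because $(1+r\alpha_2)/(1+r\alpha_1)\le\alpha_2/\alpha_1$.

By (5.2) for $q^*$, we have $\|\lambda^*\|\le C\sqrt\beta$. In either of the two cases in the theorem, (6.1) therefore gives $\|w\|+\|\lambda^n\|\le C\sqrt\beta$. As $e_h(q^*,v)=A_*w$ and $\Psi(q^*)\le C$,

$$\beta\Psi(q^n)+\langle\lambda^n,e\rangle+\frac r2\|e\|^2\le L_r(q^n,v;\lambda^n)\le L_r(q^*,v;\lambda^n)\le C\beta.$$

Young's inequality gives $\Psi(q^n)\le C$ and $\|e\|\le C\sqrt\beta$. Finally,

$$u_h(q^n)-z=-\lambda^n-A_{q^n}^{-1}e.$$

Hence $q^n$ satisfies (5.2), and the last step in the proof of Theorem 5.1 applies. ∎

*Remark.* The choice $\rho=r=1/\alpha_2$ gives $\omega^2=1-\alpha_1/\alpha_2$. This factor is independent of the mesh, the regularization parameter, the data, and the number of sources.
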